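\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
\Large\bf On the sharp consistency thresholds for least squares in the general functional linear model
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The slope $\alpha$ of the RKHS-based functional linear model can be estimated by least squares from $n$ observations of $p$ marginals $X(t_1),\ldots,X(t_p)$. We study how large $p$ may be. The eigenvalue condition in the consistency theorem of Berrendero, Cholaquidis and Cuevas is replaced with a much weaker one, whose constant is shown to be optimal. Strong consistency then holds for every square integrable response, and an unimprovable almost sure rate is obtained for sub-Gaussian errors. For each L\'evy regressor with finite variance we find the critical sample size, again with its constant, in terms of the small jumps. Above it the squared error is equivalent to $\sigma^2p/n$ plus the squared approximation error. This is so even in cases where the smallest eigenvalue of the standardized sample covariance matrix tends to zero.
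\end{abstract}

\section{Introduction}

A simple way to predict a real variable $Y$ from a random function $X=X(t)$ is to evaluate $X$ on a grid and run a multiple regression. A finer grid gives a better approximation and a less stable fit. The theory of Reproducing Kernel Hilbert Spaces (RKHS) places all these regressions inside one functional model, in which the two effects can be compared; see \citet{BBC19} and \citet{BCC20,BCC24}.

\medskip\noindent\textit{Some notation}

Let $Y$ and $X(t)$, $t\in[0,1]$, be centered variables in $L^2(\Omega)$, whose norm is denoted by $\|\cdot\|$. Assume that $K(s,t)=\E(X(s)X(t))$ is continuous. Lo\`eve's isometry $\Psi_X(U)(t)=\E(UX(t))$ maps the closed linear span $L_X$ of the process onto the RKHS $H_K$. The model is
\[
Y=U+\varepsilon,\qquad U=\Psi_X^{-1}(\alpha),\quad \alpha\in H_K,\quad \varepsilon\in L_X^\perp,\quad \E\varepsilon^2=\sigma^2 .
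\]
Given a grid $T_p=\{t_1,\ldots,t_p\}$, let $\gamma_p$ be the smallest eigenvalue of the covariance matrix of $(X(t_1),\ldots,X(t_p))$. We assume $\gamma_p>0$. Let $U_p$ be the projection of $Y$ on the span of these variables, and put
\[
\alpha_p=\Psi_X(U_p),\qquad e_p=Y-U_p,\qquad \rho_p=\|\alpha-\alpha_p\|_K .
\]
Then $\rho_p\to0$ as the mesh of the grid tends to zero. The estimator is $\hat\alpha_p=\sum_j\hat\beta_jK(t_j,\cdot)$, where the $\hat\beta_j$ are the ordinary least squares coefficients from an i.i.d.\ sample $(X_i,Y_i)$, $i=1,\ldots,n$. The quantity $\|\hat\alpha_p-\alpha\|_K^2$ is also the excess prediction error of $\sum_j\hat\beta_jX(t_j)$, a predictor which does not use $K$. Throughout, $p=p_n\to\infty$.

\medskip\noindent\textit{The aim of this work. Some earlier results}

Our starting point is Theorem 3 of \citet{BCC20}. For nested grids with dense union, it assumes that
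\begin{itemize}
\item[(i)] the errors $e_p$ are sub-Gaussian, uniformly in $p$;
\item[(ii)] $\sup_t|X(t)|$ is sub-Gaussian;
\item[(iii)] $n\gamma_p^2/(p^2\log^3n)\to\infty$.
\end{itemize}
(We quote (i) and (ii) in the form in which their proof uses them.) The conclusion is that $\nu_n\|\hat\alpha_p-\alpha_p\|_K^2\to0$ almost surely (a.s.) whenever $\nu_n=o(n\gamma_p/(p^2\log n))$. The example treated there is that of L\'evy processes on equispaced grids. In that case $\gamma_p$ is of order $1/p$, so (iii) means $p^4\log^3n=o(n)$ and the rate is $p^3\log n/n$.

We keep the same estimator and prove two results. Theorem \ref{th1} gives the optimal form of (iii). It also weakens (ii), needs no version of (i) for consistency, and improves the rate when (i) holds. Theorem \ref{th2} deals with L\'evy regressors under second moments only, and locates the threshold for each individual process. The critical sample size is always between the orders $p$ and $p\log p$.

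The closest results belong to the general theory of least squares with random design. One approach assumes a bound $\xi^2$ for the squared norm of the orthonormalized regressors; see \citet{CDL13}, \citet{HKZ14} and \citet{BCCK15}. Theorem 4.1 in the last paper gives a squared error $O_P(p/n+\rho_p^2)$ when $\xi^2\log p=o(n)$ and the noise is conditionally centered with bounded conditional variance. After a truncation, this approach already leads to the order of magnitude of our condition \eqref{cond} below. What Theorem \ref{th1} adds is the exact threshold, which is smaller than the one given by truncation (Remark \ref{rem1}), and the almost sure conclusions for errors that are merely uncorrelated with $X$.

A second approach assumes a fourth moment or small-ball condition on all linear combinations of the regressors; see \citet{O16} and \citet{M22}. Under such conditions Mourtada obtains the risk $(1+o(1))\sigma^2p/n$ for $p=o(n)$. They cannot hold uniformly in $p$ for a pure jump L\'evy process, whose standardized increments tend to zero in probability. Both approaches rely on a lower bound for the smallest eigenvalue of the standardized sample covariance matrix. Theorem \ref{th2} covers a range in which that eigenvalue tends to zero (Remark \ref{rem2}).

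\medskip\noindent\textit{The organization of this paper}

Section \ref{sec2} expresses the error in orthonormal coordinates. Section \ref{sec3} contains the result for general processes and the examples showing its optimality. L\'evy regressors are studied in Section \ref{sec4}. The two longer proofs are given in the appendices, after the conclusions.

\section{An orthonormal formulation of the estimator}\label{sec2}

Let $Z=(Z^{(1)},\ldots,Z^{(p)})'$ be the Gram--Schmidt orthonormalization of $X(t_1),\ldots,X(t_p)$ in $L^2(\Omega)$. Let $\cZ$ be the $n\times p$ matrix whose rows are the sample copies $Z_i'$ of $Z'$. Put $A=\cZ'\cZ$ and $\cZ^+=A^{-1}\cZ'$. The estimator is unique when $A$ is invertible, and it may be defined arbitrarily otherwise.

For a random variable $V$, we write $\mathbf V$ for the vector of its $n$ sample values and $\E_nV$ for their mean. The Euclidean norm is $|\cdot|$, the order of symmetric matrices is $\preceq$, and $C$ is a constant, independent of $n$, which may change from line to line. With $R=U-U_p$, the isometry gives
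\begin{equation}\label{basic}
\|\hat\alpha_p-\alpha\|_K^2=\rho_p^2+\|\hat\alpha_p-\alpha_p\|_K^2,\qquad
\|\hat\alpha_p-\alpha_p\|_K=|\cZ^+\mathbf e_p|=|\cZ^+(\boldsymbol\varepsilon+\mathbf R)|.
\end{equation}
The next lemma will serve for both theorems.

\begin{lemma}\label{lemexp}
Let $\varepsilon$ be independent of $X$, with $\sigma^2>0$. Assume that $A$ is invertible with probability tending to one, that $(n/p)\tr A^{-1}\to1$ in probability, and that $|\cZ^+\mathbf R|=\rho_p\,o_P(1)$. Then
\begin{equation}\label{expansion}
\frac{\|\hat\alpha_p-\alpha\|_K^2}{\sigma^2p/n+\rho_p^2}\longrightarrow1\quad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
The variable $T=\tr A/(np)$ has mean one, and $T\ge p/(n\tr A^{-1})$. Hence $\E|T-1|=2\E(1-T)_+\to0$. If $\mu_j$ are the eigenvalues of $nA^{-1}$, it follows that $p^{-1}\sum_j(\mu_j+\mu_j^{-1}-2)\to0$ in probability. The terms are nonnegative, so $\max_j\mu_j=o_P(p)$. Thus $B=(\cZ^+)'\cZ^+/\tr A^{-1}$ has trace one and $\|B\|_{op}=o_P(1)$.

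Condition on $\cZ$. The off-diagonal part of $\boldsymbol\varepsilon'B\boldsymbol\varepsilon$ is centered, with variance at most $2\sigma^4\|B\|_{op}$. Truncating $\varepsilon_i^2$ at any level $L$, we see that $\sum_iB_{ii}(\varepsilon_i^2-\sigma^2)$ has mean absolute value at most $L\|B\|_{op}^{1/2}+2\E(\varepsilon^2\I_{\{\varepsilon^2>L\}})$. Therefore $\boldsymbol\varepsilon'B\boldsymbol\varepsilon\to\sigma^2$ and $(n/p)|\cZ^+\boldsymbol\varepsilon|^2\to\sigma^2$ in probability. Now use \eqref{basic}.
\end{proof}

\section{Consistent estimation under a sharp eigenvalue condition}\label{sec3}

In this section $t_1,t_2,\ldots$ is a dense sequence of distinct points, $T_p=\{t_1,\ldots,t_p\}$, $p\le n$, and $M=\sup_j|X(t_j)|$.

\subsection{The consistency theorem}

\begin{theorem}\label{th1}
Assume that $\E\exp\{(M/\tau)^r\}<\infty$ for some $r,\tau>0$, and that
\begin{equation}\label{cond}
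\liminf_{n\to\infty}\frac{n\gamma_p}{\tau^2p\,\Lambda_n}>1,\qquad\text{where}\quad
\Lambda_n=\max_{1\le k\le p}\ \log(k\log n)\,\log^{2/r}(n/k).
\end{equation}
Then, a.s., $A$ is invertible for all large $n$, and the following statements hold.
\begin{itemize}
\item[(a)] $\|\hat\alpha_p-\alpha\|_K\to0$ a.s., with no assumption on the response beyond $\E Y^2<\infty$.
\item[(b)] If $\sup_p\E\exp(c\,e_p^2)<\infty$ for some $c>0$, then
\[
\|\hat\alpha_p-\alpha_p\|_K^2=O\Big(\frac{(p+\log n)\log(p/\gamma_p)}{n}\Big)\quad\text{a.s.}
\]
In particular, this is $O(p\log n/n)$ when $p\ge\log n$.
\item[(c)] If $\varepsilon$ is independent of $X$ and $\sigma^2>0$, then \eqref{expansion} holds.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appA}. Let us check that this contains the theorem of \citet{BCC20}. Hypothesis (ii) gives the moment condition with $r=2$. Then $\Lambda_n\le2\log^2n$ and, as $\gamma_p$ is bounded, (iii) makes the limit in \eqref{cond} infinite. Hypothesis (i) is the assumption in (b), and the rate in (b) is $o(p^2\log n/(n\gamma_p))$.

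\begin{remark}\label{rem1}
Let $r=2$ and $p\sim n^a$, with $0<a<1$. Then $\Lambda_n\sim a(1-a)\log^2n$ for $a\le1/2$, and $\Lambda_n\sim\frac14\log^2n$ for $a\ge1/2$. So the threshold changes its form at $p=\sqrt n$. Truncating $M$ at the level of its sample maximum and applying the usual matrix Chernoff bound would give $a\log^2n$ instead.
\end{remark}

\subsection{Optimality of the condition and of the rate}

Neither the constant $1$ in \eqref{cond} nor the rate $p\log n/n$ can be improved. The examples are based on the familiar coupon collector obstruction, arranged so that a single process displays it for infinitely many $n$.

\begin{proposition}\label{sharp}
\begin{itemize}
\item[(a)] Let $r,\tau>0$ and $a,\kappa\in(0,1)$. There are a process with continuous paths and $\E\exp\{(M/\tau)^r\}<\infty$, and a sequence $p_n\le n^a$, with the following properties. The lower limit in \eqref{cond} is at least $\kappa$, and $A$ is a.s.\ invertible. However, if $Y$ is standard normal and independent of $X$, then $\|\hat\alpha_p-\alpha\|_K\to\infty$ in probability along a subsequence on which $p\sim n^a$.
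\item[(b)] There is a model satisfying (i)--(iii) such that $\|\hat\alpha_p-\alpha_p\|_K^2\ge(1-o_P(1))\,p\log n/n$ along a subsequence on which $p\sim n^{1/4}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $q_1<q_2<\cdots$ be powers of two, to be chosen rapidly increasing. Put $n_l=\lceil q_l^{1/a}\rceil$ and $p_n=q_l$ for $n_l\le n<n_{l+1}$. Take continuous functions $w_{l,j}$, $1\le j\le q_l$, bounded by one, whose restrictions to $T_{q_l}$ are the rows of a Hadamard matrix. These rows are orthogonal and have entries $\pm1$. We call $l$ the level of $w_{l,j}$.

(a) By scaling, let $\tau=1$. Let $k_l$ attain the maximum in $\Lambda_{n_l}$. Comparison with $k=\lceil\sqrt{q_l}\,\rceil$ shows that $k_l$ eventually exceeds a fixed positive power of $n_l$. Define
\[
c=\kappa^{r/(r+2)},\qquad \pi_l=c\,\frac{\log k_l}{n_l},\qquad x_l=\{c\log(n_l/k_l)\}^{1/r}.
\]
Let $X^0$ be equal to $\pm x_lw_{l,j}$ with probability $\pi_l$ for each $j\le k_l$, to $\pm w_{l,j}$ with probability $\pi_lx_l^2$ for each $k_l<j\le q_l$, and to zero otherwise. The two signs are equally likely. Level $l$ has probability $\omega_l\le n_l^{a-1+o(1)}$. We choose the $q_l$ growing so fast that
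\[
\sum_l\omega_l<1,\qquad n_l\sum_{l'>l}\omega_{l'}\to0,\qquad \sum_{l'<l}q_{l'}=o(k_l^{1-c}).
\]
Put $X=X^0+\sum_ln_l^{-5}\sum_j\zeta_{l,j}w_{l,j}$, where the $\zeta_{l,j}$ are uniform on $[-1,1]$ and independent of each other and of $X^0$. The series converges uniformly and is bounded by one. It gives a density to the values of $X$ on each grid, so $\gamma_p>0$ and $A$ is a.s.\ invertible. The moment condition holds because
\[
k_l\pi_l\exp\{(x_l+1)^r\}=(k_l/n_l)^{1-c+o(1)}
\]
is summable. In particular, $K$ is continuous. The orthogonality of the Hadamard rows gives
\[
\gamma_{q_l}\ge q_l\pi_lx_l^2=(\kappa+o(1))\,q_l\Lambda_{n_l}/n_l .
\]
For large $l$ and $p=q_l$ fixed, $n/\Lambda_n$ is a minimum of increasing functions of $n\ge n_l$. So the lower limit in \eqref{cond} is at least $\kappa$.

Now let $n=n_l$. The number of indices $j\le k_l$ such that neither of $\pm x_lw_{l,j}$ appears among the $X_i^0$ has mean $k_l(1-\pi_l)^n\sim k_l^{1-c}$. Its variance is at most its mean, by negative correlation. Hence, with probability tending to one, this number exceeds $\sum_{l'<l}q_{l'}$, and no $X_i^0$ has level above $l$. In that case the span of the missing rows contains a unit vector $v\in\mathbb R^{q_l}$ orthogonal to the restrictions of all the functions of lower level. Only the terms of the series with levels $l'\ge l$ contribute to $\sum_jv_jX_i(t_j)$, which is therefore at most $2n^{-7/2}$ in absolute value. Since $\gamma_{q_l}\ge1/n$,
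\[
\lambda_{\min}(A)\le\gamma_{q_l}^{-1}\sum_{i=1}^n\Big(\sum_jv_jX_i(t_j)\Big)^2\le4n^{-5}.
\]
Given $\cZ$, the vector $\cZ^+\mathbf Y$ is $N(0,A^{-1})$, and the assertion follows.

(b) Take $a=1/4$. With probability $\omega_l=n_l^{-1/8}$, let $X$ be a uniformly chosen function $\pm w_{l,j}$ of level $l$, and let $Y=\zeta\sqrt{\log n_l}$, where $\zeta$ is an independent symmetric sign. Otherwise let $X=0$ and $Y=0$. Choose the $q_l$ as before, the last requirement being now $\sum_{l'<l}q_{l'}=o(q_l)$. Then $\alpha=0$, $e_p=Y$, $\E\exp(Y^2/16)<\infty$, $|X|\le1$ and $\gamma_{q_l}\ge\omega_l$. So (i)--(iii) hold. By Lemma \ref{lemeig} and \eqref{trace} in Appendix \ref{appA}, $\|A^{-1}\|_{op}=O_P(1/n)$ and $\tr A^{-1}=(1+o_P(1))p/n$.

Let $n=n_l$. With probability tending to one, no level above $l$ is observed. The contribution $A_0$ of the lower levels to $A$ has rank $o(p)$, and $A^{-1}A_0A^{-1}\preceq A^{-1}$. Condition on everything but the signs $\zeta_i$. Then $|\cZ^+\mathbf Y|^2$ has mean at least
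\[
\{\tr A^{-1}-\tr(A^{-1}A_0A^{-1})\}\log n=(1+o_P(1))\,p\log n/n,
\]
and variance at most $2\log^2n\,\tr A^{-2}=O_P(p\log^2n/n^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{An important particular case: L\'evy regressors}\label{sec4}

Condition \eqref{cond} is optimal over a class of processes, but a given process may allow a larger grid. Let now $X$ be a centered L\'evy process, normalized by $\E X(1)^2=1$, and let $T_p=\{1/p,2/p,\ldots,1\}$. Then $K(s,t)=\min\{s,t\}$ and $U=\int_0^1\alpha'(t)\,dX(t)$. Also, $Z^{(j)}=\sqrt p\,\Delta_j$, where $\Delta_j$ is the increment of $X$ over $I_j=((j-1)/p,j/p]$.

Denote by $\sigma_0^2$ the Gaussian variance and by $\nu$ the L\'evy measure, so that $\sigma_0^2+\int u^2\nu(du)=1$. Define
\[
\Phi(s)=\sigma_0^2s+\int(1-e^{-su^2})\,\nu(du),\qquad
\Theta(p)=\max_{1\le s\le p}\frac{\log s}{\Phi(s)} .
\]
The function $\Phi$ is the Laplace exponent of the quadratic variation of $X$. It is increasing and concave, with $\Phi(0)=0$ and $\Phi'(0)=1$. The critical sample size turns out to be $p\,\Theta(p)$.

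\begin{theorem}\label{th2}
In this setting, let $\varepsilon$ be independent of $X$, with $0<\sigma^2<\infty$.
\begin{itemize}
\item[(a)] Suppose that $n/p\to\infty$ and $\liminf n/(p\,\Theta(p))>1$. Then $A$ is invertible with probability tending to one, and \eqref{expansion} holds for every $\alpha\in H_K$. In particular, $\|\hat\alpha_p-\alpha\|_K\to0$ in probability.
\item[(b)] Conversely, suppose that $A$ is invertible with probability tending to one and that $\|\hat\alpha_p-\alpha\|_K\to0$ in probability for some $\alpha\in H_K$. Then $n/p\to\infty$ and $\liminf n/(p\,\Theta(p))\ge1$.
\end{itemize}
\end{theorem}

\noindent\textbf{Examples.} Since $\Theta(p)\le\log p/\Phi(1)$, the condition $p\log p=o(n)$ is always sufficient. For a compensated compound Poisson process with jump rate $\lambda$, the threshold is $n=\lambda^{-1}p\log p$. If $\sigma_0=0$ and $\nu(|u|>x)\sim\log^\beta(1/x)$ as $x\to0$, with $0<\beta<1$, it is $n=2^\beta p\log^{1-\beta}p$. Consistency holds for all sequences $p=o(n)$ if and only if $\Theta$ is bounded, that is, $\liminf_{s\to\infty}\Phi(s)/\log s>0$. This is the case whenever $\sigma_0>0$, and also for the centered gamma process, where $\Phi(s)\sim\frac12\log s$.

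\medskip
Part (a) is proved in Appendix \ref{appB}. In both parts we write $m=n/p$ and use the standard identity
\begin{equation}\label{dist}
\tr A^{-1}=\sum_{j=1}^pD_j^{-1},
\end{equation}
where $D_j$ is the squared distance from the $j$th column of $\cZ$ to the span of the others.

\begin{proof}[Proof of Theorem \ref{th2}(b)]
We first show that $\tr A^{-1}\to0$ in probability. Let $\tilde\varepsilon$ be the difference of two independent copies of $\varepsilon$. By \eqref{basic}, $|\cZ^+\tilde{\boldsymbol\varepsilon}|\to0$ in probability. Choose $L$ so that $\bar\varepsilon=\tilde\varepsilon\,\I_{\{|\tilde\varepsilon|\le L\}}$ has variance $\bar\sigma^2>0$. By symmetry, $2\bar\varepsilon-\tilde\varepsilon$ is distributed as $\tilde\varepsilon$, so $Q=|\cZ^+\bar{\boldsymbol\varepsilon}|^2\to0$ in probability as well. Given $\cZ$, the mean of $Q$ is $\bar\sigma^2\tr A^{-1}$ and its second moment is at most $3L^4(\tr A^{-1})^2$. The Paley--Zygmund inequality proves the claim. As $\tr A^{-1}\ge p^2/\tr A$ and $\E\tr A=np$, we get $m\to\infty$.

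For any $s>0$, write $X$ as the sum of two independent L\'evy processes. The first is an uncompensated compound Poisson process with L\'evy measure $(1-e^{-su^2})\nu(du)$, whose mass is at most $\Phi(s)$. The second has variance $\sigma_0^2+\int u^2e^{-su^2}\nu(du)=\Phi'(s)$ per unit time. With probability at least $e^{-m\Phi(s)}$, none of the $n$ copies of the first process jumps in $I_j$. Markov's inequality for the second process then gives a nonrandom $z_*\in\mathbb R^n$ such that each column $z$ of $\cZ$ satisfies
\begin{equation}\label{ball}
\PP\big(|z-z_*|^2\le2n\Phi'(s)\big)\ge\tfrac12e^{-m\Phi(s)} .
\end{equation}

Suppose that $\liminf m/\Theta(p)<1$. Along a subsequence, $m\Phi(s)\le c\log s$ for a constant $c<1$ and some $s=s_n\in[1,p]$. Since $m\to\infty$, also $s\to\infty$. By concavity, $n\Phi'(s)\le n\Phi(s)/s\le p\log s/s$. The columns are independent and $ps^{-c}\to\infty$. So, with probability tending to one, at least $ps^{-c}/4\ge2$ of them lie in the ball in \eqref{ball}. Each of these has $D_j\le8p\log s/s$. By \eqref{dist}, $\tr A^{-1}\ge s^{1-c}/(32\log s)\to\infty$, a contradiction.
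\end{proof}

\begin{remark}\label{rem2}
Let $\sigma_0=0$ and $m=o(\log p)$. For each fixed $s$, the ball in \eqref{ball} contains two columns with probability tending to one, and then $\lambda_{\min}(A/n)\le4\Phi'(s)$. Since $\Phi'(s)\to0$ as $s\to\infty$, we have $\lambda_{\min}(A/n)\to0$ in probability. For the centered gamma process with $p\sim n/\log\log n$, this happens and yet \eqref{expansion} holds.
\end{remark}

\section{Conclusions}

We have determined how fine a grid ordinary least squares can use in the RKHS-based linear model, in two senses.
\begin{itemize}
\item[(a)] In terms of $\gamma_p$ and the tail of $\sup_t|X(t)|$, the answer is \eqref{cond}. Under this condition, strong consistency requires only a square integrable response.
\item[(b)] For a given L\'evy regressor, the answer is $p=o(n)$ together with $n>p\,\Theta(p)$, up to a factor arbitrarily close to one. All these processes share the covariance $\min\{s,t\}$. So the threshold for an individual process cannot be read from $K$ or from $H_K$.
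\item[(c)] Some questions remain. We do not settle the boundary cases in which the lower limits equal one. Also, Theorem \ref{th2} concerns convergence in probability and errors independent of $X$.
\end{itemize}

\appendix
\section{Appendix: Proof of Theorem \ref{th1}}\label{appA}

Put $\ell=|Z|^2$, $s=\tau^2p/\gamma_p$ and $b=\log(p\log n)$. All statements are for large $n$. Taking $k=\lceil\sqrt p\,\rceil$ in the definition of $\Lambda_n$, and using \eqref{cond}, we find constants $c_r\in(0,1)$ and $\kappa>1$ such that
\begin{equation}\label{sizes}
\Lambda_n\ge c_rb\log^{2/r}n,\qquad s\le\frac{n}{\kappa\Lambda_n}.
\end{equation}
As $\gamma_p\le K(t_1,t_1)$, we have $p\le Cs$. Distinguishing the cases $p\le\sqrt n$ and $p>\sqrt n$, we get
\begin{equation}\label{pn}
p/n=O(\log^{-1-2/r}n).
\end{equation}
Moreover, $\ell\le pM^2/\gamma_p=s(M/\tau)^2$, and $x^{2/r}e^{-x}$ decreases for $x\ge2/r$. Hence
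\begin{equation}\label{tail}
\E\big(\ell\,\I_{\{\ell>L\}}\big)\le CLe^{-x}\qquad\text{if }L=sx^{2/r},\ x\ge2/r.
\end{equation}

The proof rests on two lemmas. In the first one, a different truncation level is used for each eigenvalue, and this is what produces $\Lambda_n$.

\begin{lemma}\label{lemeig}
There is a constant $\eta>0$ such that, a.s., $A\succeq\eta nI$ for all large $n$.
\end{lemma}

\begin{proof}
Choose $C_0$ large and $\delta>0$ small so that $(1-\delta)^2\ge(1+2\delta)(1/\kappa+1/C_0)$. Put $\theta=C_0b/n$, and let $N\ge(1-\delta)n$. Theorem 3.6 in \citet{T12} states that, for independent symmetric random matrices $W_i$ and $\theta>0$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_iW_i\Big)\ge t\Big)\le e^{-\theta t}\tr\exp\Big(\sum_i\log\E e^{\theta W_i}\Big),\qquad t\in\mathbb R.
\]
We apply it to $W_i=-Z_iZ_i'$. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
\[
\E e^{-\theta ZZ'}\preceq I-H,\qquad\text{where}\quad H=\E\frac{ZZ'}{\ell+1/\theta}.
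\]
If $h_1\le\cdots\le h_p$ are the eigenvalues of $H$, it follows that
\begin{equation}\label{chernoff}
\PP\Big(\lambda_{\min}\Big(\sum_{i\le N}Z_iZ_i'\Big)\le t\Big)\le e^{\theta t}\sum_{k=1}^pe^{-Nh_k}.
\end{equation}

For $1\le k\le p$, let $y_k=\max\{\log(k\log n),c_rb\}\le b$ and $L_k=s\log^{2/r}(n/k)$. By \eqref{sizes} and the definition of $\Lambda_n$, we have $L_k\le n/(\kappa y_k)$. By \eqref{pn} we may use \eqref{tail} with $x=\log(n/k)$, which gives
\[
\E(\ell\,\I_{\{\ell>L_k\}})\le Ck/b\le\delta k .
\]
Let $\Pi$ be the projection on the span of the first $k$ eigenvectors of $H$. Then
\[
k=\E|\Pi Z|^2\le(L_k+1/\theta)\tr(\Pi H)+\delta k\le\frac n{y_k}\Big(\frac1\kappa+\frac1{C_0}\Big)kh_k+\delta k .
\]
Therefore $Nh_k\ge(1+2\delta)y_k\ge(1+\delta)\log(k\log n)+\delta c_rb$. For $t=\eta_0n$, with $\eta_0=\delta c_r/C_0$, the right-hand side of \eqref{chernoff} is thus at most $C(\log n)^{-1-\delta}$.

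Now divide the integers into the blocks $(1-\delta)^{-j}\le n<(1-\delta)^{-j-1}$. In each block, apply this bound at an integer $n^*$ that maximizes $p_n$, with $N$ equal to the first integer of the block. The probabilities are $O(j^{-1-\delta})$, so the Borel--Cantelli lemma applies. The smallest eigenvalue does not decrease when observations are added or when we pass to a principal submatrix. As the grids are nested, the lemma follows with $\eta=(1-\delta)\eta_0$.
\end{proof}

The second lemma is a version of the self-normalized inequalities obtained by the method of mixtures; see \citet{PLS09} and \citet{BT08}. We include its short proof.

\begin{lemma}\label{lemself}
Let $W_1,\ldots,W_n$ be i.i.d.\ centered vectors in $\mathbb R^p$, with $\E W_1W_1'\preceq vI$ and $v>0$. Put $S=\sum_iW_i$, $V=\sum_iW_iW_i'$ and $Q=S'(V+2nvI)^{-1}S$. Then $\E e^{Q/4}\le3^{p/4}$.
\end{lemma}

\begin{proof}
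The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
\[
\E\exp\{u'S-\tfrac12u'(V+nvI)u\}\le1,\qquad u\in\mathbb R^p.
\]
Integrating with respect to the $N(0,(nv)^{-1}I)$ distribution, we obtain $\E(F^{-1/2}e^{Q/2})\le1$, where $F=\det(2I+V/(nv))$. By the Cauchy--Binet formula, a principal minor of $V$ of order $k$ has expectation $\binom nkk!$ times the corresponding minor of $\E W_1W_1'$, hence at most $(nv)^k$. Thus $\E F\le\sum_k\binom pk2^{p-k}=3^p$. The Cauchy--Schwarz inequality gives $\E e^{Q/4}\le(\E F^{1/2})^{1/2}\le3^{p/4}$.
\end{proof}

We can now prove the three parts of the theorem.

\medskip\noindent\textit{Part (a).} When $A\succeq\eta nI$, every random variable $V$ satisfies
\begin{equation}\label{two}
|\cZ^+\mathbf V|\le\eta^{-1}|\E_n(VZ)|,\qquad|\cZ^+\mathbf V|^2\le\eta^{-1}\E_nV^2 .
\end{equation}
Fix integers $k$ and $L$, and let $V=e_k\I_{\{|e_k|\le L\}}$. The sum $S_{n,p}=\sum_{i\le n}(V_iZ_i-\E(VZ))$ is a martingale in $n$. Its norm is nondecreasing in $p$, and $\E|S_{n,p}|^2\le nL^2p$. By Doob's inequality and \eqref{pn}, for each $\epsilon>0$,
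\[
\PP\Big(\max_{2^j\le n<2^{j+1}}|S_{n,p_n}|/n>\epsilon\Big)=O(j^{-1-2/r}).
\]
So $|S_{n,p_n}|/n\to0$ a.s. For $p\ge k$ we have $\|\hat\alpha_p-\alpha_k\|_K=|\cZ^+\mathbf e_k|$, and Bessel's inequality gives $|\E(VZ)|\le\rho_k+\|e_k-V\|$. Apply the first bound in \eqref{two} to $V$, and the second one, together with the strong law of large numbers, to $e_k-V$. We get, a.s.,
\[
\limsup_n\|\hat\alpha_p-\alpha\|_K\le\rho_k+\eta^{-1}(\rho_k+\|e_k-V\|)+\eta^{-1/2}\|e_k-V\|.
\]
Let $L\to\infty$ and then $k\to\infty$.

\medskip\noindent\textit{Part (b).} Let $w=\log(p/\gamma_p)$. Then $w\to\infty$, and $w\le\log n$ by \eqref{sizes}. Put $\xi=e_p^2\ell\,\I_{\{e_p^2>C_1w\}}$. Since $\ell\le e^wM^2$, the Cauchy--Schwarz inequality gives $\E\xi^4\le Ce^{4w-cC_1w/2}\le1$ if the constant $C_1$ is large. By the fourth moment bound for sums, $\PP(\E_n\xi>2)=O(n^{-2})$.

The vector $W=e_pZ$ is centered and $WW'\preceq C_1wZZ'+\xi I$. So Lemma \ref{lemself} applies with $v=C_1w+1$, and $\PP(Q>p\log3+8\log n)\le n^{-2}$. By the Borel--Cantelli lemma and Lemma \ref{lemeig}, a.s.\ for all large $n$,
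\[
Q\le C(p+\log n),\qquad V+2nvI\preceq C_1wA+2n(1+v)I\preceq CwA .
\]
Hence
\[
\|\hat\alpha_p-\alpha_p\|_K^2=|A^{-1}S|^2\le\frac{S'A^{-1}S}{\eta n}\le\frac{CwQ}{n}\le\frac{Cw(p+\log n)}{n}.
\]

\medskip\noindent\textit{Part (c).} Let $L=s(2\log n)^{2/r}$ and $J=\I_{\{\ell\le L\}}$. By \eqref{sizes}, $L/n\to0$. By \eqref{tail}, $\epsilon_n=\E(\ell(1-J))\le CLn^{-2}\to0$ and $\PP(J=0)\le Cn^{-2}$. Thus $J=1$ on the whole sample with probability tending to one. Since $\E(RZ)=0$ and $\E(ZZ')=I$,
\[
\E|\E_n(JRZ)|^2\le\rho_p^2\Big(\frac Ln+\epsilon_n\Big),\qquad
\E\|\E_n(JZZ')-I\|_{HS}^2\le\frac{Lp}n+\epsilon_n^2=o(p),
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The first bound and \eqref{two} give $|\cZ^+\mathbf R|=\rho_p\,o_P(1)$. The second one does not involve $Y$. On the event $A\succeq\eta nI$ it gives
\begin{equation}\label{trace}
|n\tr A^{-1}-p|\le\eta^{-1}\sqrt p\,\|A/n-I\|_{HS}=o_P(p).
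\end{equation}
Lemma \ref{lemexp} completes the proof.\qed

\section{Appendix: Proof of Theorem \ref{th2}(a)}\label{appB}

We again need two lemmas. The first one bounds the distance from a column of $\cZ$ to a subspace. The idea of combining characteristic functions with the Brascamp--Lieb inequality for this purpose is taken from \citet{RV15}. Here the L\'evy--Khintchine formula allows us to keep the exact constant in the exponent.

The inequality is used in the following form. Let $u_i\in\mathbb R^d$ be unit vectors and let $c_i>0$ satisfy $\sum_ic_iu_iu_i'=I$. If $g$ is standard normal in $\mathbb R^d$ and the functions $f_i\ge0$ are bounded and measurable, then
\begin{equation}\label{BL}
\E\prod_if_i(u_i'g)^{c_i}\le\prod_i\{\E f_i(g_1)\}^{c_i}.
\end{equation}
This is the geometric Brascamp--Lieb inequality \citep[Theorem 5.2]{RV15}, applied to the products of the $f_i$ with the normal density.

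\begin{lemma}\label{lemdist}
Under the assumptions of Theorem \ref{th2}(a), there are $\delta\in(0,1/3)$ and $C$ such that the following holds for large $n$. Let $z$ consist of $N\le n$ independent copies of $Z^{(1)}$, and let $P$ be a nonrandom orthogonal projection in $\mathbb R^N$ of rank $d\ge(1-\delta)n$. Then
\begin{equation}\label{small}
\PP(|Pz|^2\le n/x)\le Cx^{-1-\delta},\qquad1\le x\le n.
\end{equation}
Consequently, $\bar D=\max\{|Pz|^2,1\}$ satisfies
\begin{equation}\label{UI}
\E(n/\bar D)\le C,\qquad\E\big((n/\bar D)\,\I_{\{n/\bar D>x\}}\big)\le Cx^{-\delta},\quad x\ge1.
\end{equation}
Moreover, $|Pz|^2/n\to1$ in probability, uniformly over projections of rank $d\ge n-p$.
\end{lemma}

\begin{proof}
By assumption, there is $c<1$ such that $cm\Phi(s)\ge\log s$ on $[1,p]$ for large $n$. Fix $\delta\in(0,1/3)$ with $1-2\delta\ge c(1+3\delta)+\delta$. We claim that
\begin{equation}\label{laplace}
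\E\exp(-s|Pz|^2/p)\le\exp\{-(1-o(1))\,d\,\Phi(s)/p\},\qquad0<s\le p^{1-\delta},
\end{equation}
where the $o(1)$ term does not depend on $s$, $N$ or $P$.

The characteristic function of $\Delta_1$ has modulus $e^{-\psi/p}$, where
\[
\psi(y)=\tfrac12\sigma_0^2y^2+\int(1-\cos yu)\,\nu(du).
\]
Let $g$ be standard normal in $\mathbb R^N$ and independent of $z$. Note that $0\le\psi(y)\le y^2/2$ and $\E\psi(\sqrt{2s}\,g_1)=\Phi(s)$. The left-hand side of \eqref{laplace} equals $\E\exp(\mathrm i\sqrt{2s/p}\,z'Pg)$. Integrating first in $z$, we bound it by
\[
\E\prod_i\exp\{-\psi(\sqrt{2s}\,(Pg)_i)/p\}.
\]
Apply \eqref{BL} in the range of $P$. We take $c_i=P_{ii}$, omit the indices with $c_i=0$, and let $u_i$ be the $i$th column of $P$ divided by $\sqrt{c_i}$. This gives the bound
\[
\prod_i(\E e^{-V_i})^{c_i},\qquad\text{where}\quad V_i=\frac{\psi(\sqrt{2sc_i}\,g_1)}{pc_i}.
\]
We have $0\le V_i\le sg_1^2/p$ and, by concavity,
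\[
\E V_i=\frac{\Phi(sc_i)}{pc_i}\ge\frac{\Phi(s)}p\ge\frac{\Phi(1)s}{p^2}.
\]
The event $g_1^2>p^{\delta/2}$ contributes $o(s/p^2)$ to $\E V_i$, uniformly. Outside this event, $V_i\le p^{-\delta/2}$ and $1-e^{-V_i}\ge(1-p^{-\delta/2})V_i$. Hence $\E e^{-V_i}\le1-(1-o(1))\Phi(s)/p$. As $\sum_ic_i=d$, \eqref{laplace} follows.

By Markov's inequality,
\begin{equation}\label{markov}
\PP(|Pz|^2\le p/s)\le\exp\{1-(1-2\delta)m\Phi(s)\},\qquad0<s\le p^{1-\delta}.
\end{equation}
If $1\le x\le m$, take $s=x/m$. Then $m\Phi(s)\ge\Phi(1)x$, and \eqref{small} follows. If $m<x\le n$, take $s=(x/m)^{1-\delta}\in[1,p^{1-\delta}]$, so that $n/x\le p/s$. The right-hand side of \eqref{markov} is at most
\[
e\,s^{-1-3\delta}e^{-\delta m\Phi(1)}\le C(x/m)^{-1-\delta}m^{-1-\delta},
\]
because $(1-\delta)(1+3\delta)\ge1+\delta$. This proves \eqref{small}. Since $n/\bar D\le n$, integration gives \eqref{UI}.

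Finally, let $d\ge n-p$ and $T=|Pz|^2/n$. Then $\E T\le1$, and \eqref{laplace} with $s=1/m$ gives $\E e^{-T}\le e^{-1}+o(1)$. So $\E f(T)\to0$ for $f(y)=e^{-y}+(y-2)/e$. This function is convex and nonnegative, and it vanishes only at $y=1$. Thus $T\to1$ in probability.
\end{proof}

The second lemma concerns the approximation error. Write $R=\sum_{k=1}^pR^{(k)}$, where $R^{(k)}=\int_{I_k}f_k\,dX$ and $f_k$ is $\alpha'$ minus its mean on $I_k$. Let $v_k=\E(R^{(k)})^2=\int_{I_k}f_k^2$, so that $\sum_kv_k=\rho_p^2$. The first assertion below is a form of the classical harness property of L\'evy processes; see \citet{MY05}.

\begin{lemma}\label{lemres}
We have $\E(R^{(k)}\mid\Delta_k)=0$ and, for all $L,y>0$,
\[
\E\big((R^{(k)})^2\,\I_{\{\Delta_k^2>y\}}\big)\le2v_k\Big\{\int_{|u|>L}u^2\nu(du)+\frac{1+L^2}y\Big\}.
\]
\end{lemma}

\begin{proof}
By $L^2$ approximation, we may assume that $f_k$ is a step function with zero integral on a partition of $I_k$ into equal intervals. The increments over these intervals are exchangeable given their sum, which proves the first assertion.

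Write $R^{(k)}=R_s+R_b$, where $R_b$ is the integral with respect to the compensated jumps of absolute size greater than $L$. Then $\E R_b^2=v_k\int_{|u|>L}u^2\nu(du)$. These jumps are independent of the rest of the process, and $\E(R_s\Delta_k)=0$. So the formula for fourth moments in terms of cumulants gives
\[
\E(R_s^2\Delta_k^2)=\E R_s^2\,\E\Delta_k^2+v_k\int_{|u|\le L}u^4\nu(du)\le v_k(1+L^2).
\]
It remains to use $(R^{(k)})^2\,\I_{\{\Delta_k^2>y\}}\le2R_b^2+2R_s^2\Delta_k^2/y$.
\end{proof}

We now check the assumptions of Lemma \ref{lemexp}.

\medskip\noindent\textit{The trace.} Given the other columns, $D_j$ has the form $|Pz|^2$ with $P$ of rank at least $n-p$. By \eqref{small}, $\PP(\min_jD_j\le1)\le Cpn^{-1-\delta}\to0$. So $A$ is invertible with probability tending to one. By \eqref{UI} and the last assertion of Lemma \ref{lemdist}, $\E|n/\max\{D_j,1\}-1|\to0$, and this expectation does not depend on $j$. Now \eqref{dist} gives $m\tr A^{-1}\to1$ in probability.

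\medskip\noindent\textit{The approximation error.} Let $G$ be the event that $A$ is invertible and $\tr A^{-1}\le2/m$. Then $\PP(G)\to1$, and on $G$ we have $D_j\ge m/2\ge1$ for all $j$. The pairs $(Z_i^{(k)},R_i^{(k)})$ are independent over $i$ and $k$. By Lemma \ref{lemres}, the $R_i^{(k)}$ are therefore independent and centered given $\cZ$. If $\mathbf u_1,\ldots,\mathbf u_n$ is the canonical basis of $\mathbb R^n$, it follows that
\begin{equation}\label{sum}
\E\big(|\cZ^+\mathbf R|^2\I_G\big)=\sum_{k=1}^p\sum_{i=1}^n\E\big(|\cZ^+\mathbf u_i|^2(R_i^{(k)})^2\I_G\big).
\end{equation}
It is enough to prove that the inner sum is $v_k\,o(1)$, uniformly in $k$.

Fix $k$. Let $z$ be the $k$th column of $\cZ$, and let $\cZ_0$ consist of the other columns. Let $P$ project on the orthogonal complement of their span. Put $D=|Pz|^2$ and $W=(\cZ_0^+)'\cZ_0^+$. Deleting a column does not decrease the distances in \eqref{dist}. Hence $G$ is contained in the event $G_0$ that $\cZ_0$ has full rank and $\tr W\le2/m$, which depends only on $\cZ_0$.

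In the regression of $\mathbf u_i$ on $\cZ$, the coefficient of $z$ is $b_i=(Pz)_i/D$, and the other coefficients form the vector $\cZ_0^+(\mathbf u_i-b_iz)$. Let $z^\circ=z-z_i\mathbf u_i$. Then
\[
\mathbf u_i-b_iz=(1-b_iz_i)\mathbf u_i-b_iz^\circ,\qquad1-b_iz_i=(z^\circ)'Pz/D .
\]
So $(1-b_iz_i)^2\le|z^\circ|^2/D$ and $b_i^2\le1/D$, whence
\begin{equation}\label{split}
|\cZ^+\mathbf u_i|^2\le b_i^2+\frac2D\,(z^\circ)'(W_{ii}I+W)z^\circ .
\end{equation}
For a set $B\subset\{1,\ldots,n\}\setminus\{i\}$ with at most $\delta n/2$ elements, let $D_B$ be the value of $D$ after deleting the rows in $B\cup\{i\}$, and let $\bar D_B=\max\{D_B,1\}$. On $G$ we have $D\ge\bar D_B$. The projection defining $D_B$ has rank at least $n-\delta n/2-p\ge(1-\delta)n$. So $\bar D_B$ satisfies \eqref{UI}, conditionally on $\cZ_0$. We treat the two terms of \eqref{split} in turn.

\medskip\noindent\textit{First term.} On $G$ we have both $b_i^2\le1/\bar D_\emptyset$ and $b_i^2\le2\{z_i^2+(Pz^\circ)_i^2\}/\bar D_\emptyset^2$. Hence, for any $x\ge1$ and $\epsilon>0$,
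\[
nb_i^2\le\frac n{\bar D_\emptyset}\I_{\{n/\bar D_\emptyset>x\}}+x\,\I_{\{z_i^2>\epsilon n\}}+2x^2\Big\{\epsilon+\frac{(Pz^\circ)_i^2}n\Big\}.
\]
The variables $\bar D_\emptyset$ and $(Pz^\circ)_i$ are independent of $R_i^{(k)}$, and $\E(Pz^\circ)_i^2\le1$. For the middle term we use Lemma \ref{lemres} with $y=\epsilon m$ and $L=m^{1/4}$. We obtain, uniformly in $k$,
\[
\sum_{i=1}^n\E\big(b_i^2(R_i^{(k)})^2\I_G\big)\le v_k\{Cx^{-\delta}+2x^2\epsilon+o(1)\}.
\]
Taking $x$ large and then $\epsilon$ small shows that this is $v_k\,o(1)$.

\medskip\noindent\textit{Second term.} Divide $\{1,\ldots,n\}\setminus\{i\}$ into $J=\lceil3/\delta\rceil$ blocks $B$, each with at most $\delta n/2$ elements. Let $z_B$ agree with $z$ on $B$ and vanish elsewhere. On $G$, the second term of \eqref{split} is at most
\[
2J\sum_B\frac{z_B'(W_{ii}I+W)z_B}{\bar D_B}.
\]
Given $\cZ_0$, the variables $R_i^{(k)}$, $z_B$ and $\bar D_B$ are independent, since they depend on disjoint sets of rows. By \eqref{UI}, the product of this bound and $(R_i^{(k)})^2$ has conditional expectation at most $Cv_k(nW_{ii}+\tr W)/n$. On $G_0$, the sum over $i$ is at most $Cv_k/m=v_k\,o(1)$.

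\medskip
Thus \eqref{sum} is $\rho_p^2\,o(1)$, so $|\cZ^+\mathbf R|=\rho_p\,o_P(1)$. Lemma \ref{lemexp} now yields \eqref{expansion}.\qed

\end{document}
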